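\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Polar Codes without Bit Reversal under\\ Unknown Mixing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the polar code of length $L$ designed for a binary symmetric channel and sent without the bit-reversal permutation, with random frozen bits shared by both ends. We prove that a single decoder, which knows nothing about the noise, has vanishing block error probability under every stationary real additive noise that meets two conditions. Its $\beta$-mixing coefficients are $O(n^{-a})$ for some $a>1$, and its uniform-input information rate exceeds the design capacity. No interleaver, pilot or change to the code is needed. This decoder takes time $2^{L^{1/2+o(1)}}$. After $o(L)$ further bits are frozen, the time falls to $O(L\log L)$ and coefficients of order $o((\log n)^{-3})$ suffice. The order of transmission is essential. With bit reversal, the capacity-achieving design fails under maximum-likelihood decoding on Gilbert-Elliott channels of capacity arbitrarily close to one. We also prove polarization without bit reversal for noise that is mixing of all orders, and vanishing block error probability below the information rate for random cosets of Reed-Muller codes on geometrically mixing channels with a known polarity.
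\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olar} codes attain the symmetric capacity of every binary-input memoryless channel with an explicit encoder and successive cancellation (SC) decoding \cite{arikan}. A code of length $L=2^l$ is spanned by selected rows of $F^{\otimes l}$, where $F=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Both the selection, called the information set, and the decoder are computed from the channel. The encoder of \cite{arikan} also permutes the code bits by bit reversal, which has no effect on a memoryless channel. We call the order obtained without this permutation the \emph{natural order}.

On powerline and interference-limited wireless links, the noise arrives in bursts and its law is rarely known. A system that treats the samples as independent is designed for the single-letter mutual information $I(W)$. The information rate $\bar I$ of the channel can be much larger. The usual way to recover the difference is to learn a noise model and build both the code and the decoder for it.

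Polarization with memory was established by \c{S}a\c{s}o\u{g}lu \cite{thesis}, extended to $\psi$-mixing processes in \cite{st}, and refined for finite-state processes in \cite{fast}. These results concern the bit-reversed order and a known channel. The construction of \cite{gns} also uses a known hidden Markov model, and the decoders of \cite{neural} are learned from training data. Shuval and Tal \cite{univ} remove channel knowledge from the encoder. They use a different transform, assume a forgetful finite-state model, and give the channel law to the decoder. Pfister et al.\ \cite{rm} show that scrambled Reed-Muller (RM) codes have vanishing bit error probability on injective indecomposable finite-state channels under optimal decoding, and leave the block error probability open. Decoders that need no channel law are classical for random codes \cite{fl}.

Qi and Wang \cite{qw} introduced a genie-aided (GA) channel to study Markov noise, and argued that standard polar coding recovers the loss $\bar I-I(W)$ without prior information about the noise. Their argument evaluates the average mutual information of the subchannels. It does not supply an information set or a decoder that is independent of the noise. In this paper, we prove such a coding theorem and show that the bit-reversal permutation decides whether it holds for the standard design. Throughout, the frozen bits are random and shared, as in the treatment of asymmetric channels in \cite{arikan}. The contributions are as follows.

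\begin{itemize}
\item \textbf{Theoretical aspects:} Take the polar code designed for the binary symmetric channel (BSC) with crossover probability $p$, and send it in natural order. One decoder then has vanishing block error probability under every stationary real additive noise with $\bar I>1-h(p)$ and mixing coefficients $\beta(n)=O(n^{-a})$ for some $a>1$ (Corollary~\ref{cor:polar}). The code rate may tend to $1-h(p)$. The code is unmodified, and there is no interleaver or pilot. The decoder is not efficient. The underlying result, Theorem~\ref{thm:main}, also gives vanishing block error probability for RM codes on geometrically mixing channels with a known polarity (Corollary~\ref{cor:rm}). In addition, the natural order polarizes every channel that is mixing of all orders, and the memory spoils only a vanishing fraction of subchannels (Theorem~\ref{thm:pol}).
\item \textbf{Practical insights:} If $o(L)$ further bits are frozen, independently of the noise, then decoding without channel knowledge takes $O(L\log L)$ operations. It succeeds whenever $\bar I>1-h(p)$ and $\beta(n)=o((\log n)^{-3})$ (Theorem~\ref{thm:fast}). In the bit-reversed order used in \cite{qw}, the designs whose rate tends to $1-h(p)$ fail under every decoder on certain Gilbert-Elliott (GE) channels of capacity close to one (Theorem~\ref{thm:rev}).
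\end{itemize}

Three known ideas are used. Interleaving with decision feedback recovers the information rate of a known channel \cite{mbd,pss,gns}. A Kronecker-type code contains an implicit interleaver, as exploited for RM codes in \cite{rm}. A code that is sufficiently reliable on a BSC is reliable under maximum-likelihood (ML) decoding on symmetric memoryless channels of the same capacity \cite[Ch.~7]{thesis}. The main new step is to start the decision feedback when neither a channel model nor a single transmitted bit is available. We do so by cross-validating all possible starts, with a union bound whose cost adapts to the weight of the error.

Section~\ref{sec:pre} fixes the model and the questions. Section~\ref{sec:pol} treats polarization, and Section~\ref{sec:dec} gives the coding theorems. Section~\ref{sec:ext} contains extensions and open problems, and Section~\ref{sec:con} concludes.

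\emph{Notations:} Logarithms have base 2, $\cB=\{0,1\}$, and $\oplus$ is addition modulo 2. We write $x_a^b=(x_a,\dots,x_b)$ and $a*b=a(1-b)+b(1-a)$. The binary entropy function is $h$, and $h^{-1}$ takes values in $[0,\frac12]$. We put $\chi^2(P\|Q)=\sum_aP(a)^2/Q(a)-1$. Asymptotic statements refer to $L\to\infty$ with the channel fixed.

\section{Preliminaries}\label{sec:pre}
\subsection{Polar codes and settings}
A binary-input channel with real outputs is called \emph{stationary} if, under independent uniform inputs, the pair process $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ is stationary. A block occupies the times $0,\dots,L-1$. The memoryless channel $W$ has the law of $Y_0$ given $X_0$. The information rate is
\begin{equation}
\bar I=\lim_{L\to\infty}\frac1LI(X_0^{L-1};Y_0^{L-1}).
\end{equation}
For any stationary pair $(V,\Omega)$ with $V$ finite-valued,
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\frac1nH(V_1^n|\Omega_1^n)=H(V_0|V_{-\infty}^{-1},\Omega_{-\infty}^{\infty}).
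\end{equation}
Indeed, every term of the chain rule is at least the right side. All but $2w$ terms are at most $H(V_0|V_{-w}^{-1},\Omega_{-w}^w)$, which decreases to the right side by martingale convergence.

Let $\beta(n)$ be the total variation distance between the joint law of $\{(X_t,Y_t)\}_{t\le0}$ and $\{(X_t,Y_t)\}_{t\ge n}$ and the product of their laws. Induction gives the following \emph{decoupling bound}. If $k$ time intervals are separated by gaps of at least $g$, then the joint law of the process on them is within $k\beta(g)$ of the product law.

\begin{definition}
\textit{Let $f$ be a $[-1,1]$-valued measurable function of a finite window of outputs, and let $f_t$ be its value on the window centered at time $t$. The channel has polarity $f$ if}
\begin{equation}
\mu\triangleq\E[(-1)^{X_0}f_0]>0.
\end{equation}
\end{definition}

\begin{example}\label{ex:add}
\textit{Let $Y_t=A(-1)^{X_t}+N_t$, where $A>0$ and the real noise $\{N_t\}$ is stationary and independent of the input. Then $\beta(n)$ is at most the corresponding coefficient of the noise. Every such channel has polarity $f_t=\tanh Y_t$, because $2\mu=\E[\tanh(N_0+A)-\tanh(N_0-A)]$. So does $Y_t=(-1)^{X_t\oplus N_t}$ for binary noise with $\Pr[N_0=1]<\frac12$. If the noise is a function of a geometrically ergodic Markov chain, on a finite or continuous state space, then $\beta(n)$ decays exponentially \cite{bradley}. No moment of the noise needs to be finite.}
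\end{example}

The GA channel of \cite{qw} reveals past noise samples. We use a finite version that also includes future outputs.

\begin{definition}
\textit{Let $[y]_w$ denote $y$ clipped to $[-w,w]$ and rounded down to a multiple of $2^{-w}$. The context of order $w$ is}
\begin{equation}
S_t=\big(X_{t-w}^{t-1},[Y_{t-w}]_w,\dots,[Y_{t+w}]_w\big).
\end{equation}
\textit{Its alphabet is $\cS_w$, and $P_w$ denotes the law of $(X_0,S_0)$.}
\end{definition}

By \eqref{eq:rate} and martingale convergence, $H(X_0|S_0)$ decreases to $1-\bar I$ as $w\to\infty$. We will also use Mrs.\ Gerber's lemma \cite{wz}, which states that $\eta\mapsto h(q*h^{-1}(\eta))$ is convex for each $q\in[0,1]$.

The natural-order encoder is $X_0^{L-1}=U_0^{L-1}F^{\otimes l}$. The uniform message occupies an information set $\cA_L$. The other bits are uniform and known to the receiver. Hence $X_0^{L-1}$ is uniform on $\cB^L$, and the receiver knows its coset modulo the code. We use the same \emph{random coset} model for any linear code. Error probabilities are averaged over the message, the coset, the channel and the decoder's own coins.

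Write $L=MK$ with $M=2^m$, and view a block as an $M\times K$ array with entries $X_{r,t}=X_{rK+t}$. The rows are sent one after another, so the entries of a column are $K$ time steps apart. Since $F^{\otimes l}=F^{\otimes m}\otimes F^{\otimes(l-m)}$,
\begin{equation}\label{eq:array}
X_{\cdot,t}=V_{\cdot,t}F^{\otimes m},\qquad V_{c,\cdot}=U_{cK}^{cK+K-1}F^{\otimes(l-m)}.
\end{equation}
The indices $cK,\dots,cK+K-1$ are said to have \emph{prefix} $c$. We identify indices and prefixes with their binary expansions.

Fix $p\in(0,\frac12)$. Let $Z_c$ and $I_c$ be the Bhattacharyya parameter and the capacity of the subchannel of BSC$(p)$ indexed by the string $c$. We recall \cite{arikan} that
\begin{equation}\label{eq:polar}
Z_{c0}\ge Z_c,\qquad Z_{c1}=Z_c^2,\qquad I_{c0}+I_{c1}=2I_c,\qquad I_c\ge1-Z_c,
\end{equation}
and that the SC error probability on BSC$(p)$ is at most $\sum_{i\in\cA_L}Z_i$. For every $0<\theta<\frac12$, the fraction of indices with $Z_i\le2^{-L^\theta}$ tends to $1-h(p)$ \cite{at}.

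\begin{definition}
\textit{A sequence $\{\cA_L\}$ is a BSC$(p)$ design if, for every $\theta<\frac12$, we have $\max_{i\in\cA_L}Z_i\le2^{-L^\theta}$ for all large $L$.}
\end{definition}

The usual choice of the $\lfloor RL\rfloor$ most reliable indices is such a design for every $R<1-h(p)$. It remains one if $R$ increases to $1-h(p)$ slowly enough with $L$.

\subsection{Main problems}
We first ask whether the natural order polarizes a channel with memory, and where the gain $\bar I-I(W)$ appears among the subchannels. The central question is whether a BSC$(p)$ design admits one sequence of decoders such that
\begin{equation}\label{eq:goal}
\bar I>1-h(p)\quad\Longrightarrow\quad\lim_{L\to\infty}\Pr[\hat X_0^{L-1}\ne X_0^{L-1}]=0
\end{equation}
for all sufficiently mixing noise. When the rate tends to $1-h(p)$, this threshold cannot be lowered. The coset of a code of rate $R$ carries $(1-R)L$ bits, so reliable decoding forces $1-\bar I\le1-R$ by Fano's inequality. Finally, we ask how much computation \eqref{eq:goal} needs and whether it survives bit reversal.

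\section{Convergence of the Subchannel Entropies}\label{sec:pol}
We first replace the $M$ rows by independent copies of the whole pair process and transform each column as in \eqref{eq:array}. Let $\Omega_c$ consist of all outputs and of the processes $V_{c',\cdot}$ with $c'<c$. Let $\eta_c$ be the conditional entropy rate \eqref{eq:rate} of $V_{c,\cdot}$ given $\Omega_c$. The next lemma rests on a conditional form of the Shamai-Wyner inequality \cite{sw}.

\begin{lemma}\label{lem:pol}
\textit{For every stationary channel, $\frac1M\sum_c\eta_c=1-\bar I$, and $\frac1M\sum_c\min\{\eta_c,1-\eta_c\}\to0$ as $M\to\infty$.}
\end{lemma}
\begin{IEEEproof}
Let $(V,\Omega)$ and $(V',\Omega')$ be independent copies of $(V_{c,\cdot},\Omega_c)$. Then $\eta_{c0}$ is the entropy rate of $V\oplus V'$ given $(\Omega,\Omega')$, and $\eta_{c1}$ is that of $V'$ given $(V\oplus V',\Omega,\Omega')$. The chain rule gives $\eta_{c0}+\eta_{c1}=2\eta_c$. Revealing both pasts and applying Mrs.\ Gerber's lemma twice gives
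\begin{equation}
\eta_{c0}\ge H\big(V_0\oplus V_0'\,\big|\,V_{-\infty}^{-1},(V')_{-\infty}^{-1},\Omega,\Omega'\big)\ge h\big(h^{-1}(\eta_c)*h^{-1}(\eta_c)\big).
\end{equation}
Along a uniformly random binary string, $\eta_c$ is a bounded martingale, so its increments tend to zero almost surely. The right side is continuous in $\eta_c$ and exceeds $\eta_c$ on $(0,1)$. Hence the limit is $0$ or $1$.
\end{IEEEproof}

We return to a single realization of the channel. Let $H_i=H(U_i|U_0^{i-1},Y_0^{L-1})$, and let $H_i^W$ be the same quantity for the memoryless channel $W$. The channel is \emph{mixing of all orders} if any finitely many events of the pair process become asymptotically independent when they are shifted apart. This holds whenever $\beta(n)\to0$.

\begin{theorem}\label{thm:pol}
\textit{Let a stationary channel be mixing of all orders, and let $0<\delta<\frac12$. In natural order,}
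\begin{equation}
\frac{|\{i:H_i<\delta\}|}{L}\to\bar I,\qquad
\frac{|\{i:H_i>1-\delta\}|}{L}\to1-\bar I,\qquad
\frac{|\{i:H_i^W<\delta\le H_i\}|}{L}\to0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:pol}.
\end{IEEEproof}

\textbf{Remark 1:} Apart from $o(L)$ exceptions, the subchannels that are good for $W$ stay good, and the memory adds a fraction $\bar I-I(W)$ of new ones. Their positions depend on the noise. Thus polarization does not by itself give \eqref{eq:goal}. Even on memoryless channels, polar codes are not universal under SC decoding \cite{hku}, so a different decoder is required.

\section{Decoding without Prior Noise Information}\label{sec:dec}
\subsection{Decoding one column}
Suppose that the $w$ preceding columns are known. Then the receiver knows the context of every entry of the next column, and the $M$ pairs of entry and context are nearly independent. The following lemma adapts the argument of \cite[Ch.~7]{thesis} to this situation with an inexact model.

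\begin{lemma}\label{lem:col}
\textit{Let the linear code $\cC\subseteq\cB^M$ have ML error probability at most $\epsilon\le\frac12$ on BSC$(p)$. Let $P$ and $Q>0$ be laws on a finite set $\cB\times\cS$, with $H_Q(X|S)\le h(p)$. Let $(X_r,S_r)$, $0\le r<M$, be independent with law $P$. Then $X_0^{M-1}$ is the unique maximizer of $\prod_rQ(x_r,S_r)$ over its coset of $\cC$, except with probability at most}
\begin{equation}
\Big[\big(1+\chi^2(P\|Q)\big)^M\big(h(\epsilon)+M\epsilon\big)\Big]^{1/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
First let the pairs have law $Q$. Let $C$ be an independent uniform codeword, and consider the memoryless channel $C_r\mapsto(S_r,X_r\oplus C_r)$. Put $\eta=H_Q(X|S)$. For a Bernoulli$(q)$ input, its mutual information is at least
\begin{equation}
h(q*h^{-1}(\eta))-\eta\ge h(q*p)-h(p),
\end{equation}
by Mrs.\ Gerber's lemma and the degradation order of BSCs. Replace this channel by BSC$(p)$ one coordinate at a time, applying the inequality conditionally on the other outputs. No replacement lowers the equivocation of $C$. By Fano's inequality, the original equivocation is therefore at most $h(\epsilon)+M\epsilon$.

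This equivocation equals the entropy of $X_0^{M-1}$ given $S_0^{M-1}$ and its coset. On the failure event $E$, the true word has posterior probability at most $\frac12$. Hence $Q^M(E)\le h(\epsilon)+M\epsilon$. Finally, $P^M(E)^2\le(1+\chi^2(P\|Q))^MQ^M(E)$ by the Cauchy-Schwarz inequality.
\end{IEEEproof}

From now on, $w$ is the largest integer with $|\cS_w|\le\log l$. Thus $w\to\infty$ and $w\le\log\log l$. Given the $M$ pairs $(X_{r,t},S_{r,t})$ of one column, with counts $n(x,s)$, the \emph{add-one estimate} is
\begin{equation}
\hat Q(x,s)=\frac{n(x,s)+1}{M+2|\cS_w|}.
\end{equation}
Let $\cQ$ be the set of all possible estimates, so that $|\cQ|\le(M+1)^{2\log l}$. We call $Q\in\cQ$ \emph{accurate} if $\chi^2(P_w\|Q)\le l/M$.

\begin{lemma}\label{lem:est}
\textit{Suppose that $M\ge l^3$, $K\ge l$ and $M\beta(K/4)\to0$. The estimate from any given column is accurate with probability $1-o(1)$, uniformly in the column. Moreover, $H_Q(X|S)\le1-\bar I+o(1)$ uniformly over accurate $Q$.}
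\end{lemma}
\begin{IEEEproof}
By the decoupling bound we may take the pairs to be independent. A binomial variable $n$ with parameters $(M,q)$ satisfies $\E[q/(n+1)]\le1/(M+1)$. Hence $\E\chi^2(P_w\|\hat Q)\le2|\cS_w|/M$, and Markov's inequality gives the first claim. An accurate $Q$ is within $1/l$ of $P_w$ in total variation, on an alphabet of size at most $2\log l$. The second claim follows from the continuity of entropy.
\end{IEEEproof}

\subsection{The unmodified code}
It remains to find $w+1$ consecutive columns without a model or a known bit. One can try every model and every start, but a wrong start may produce a long sequence of wrong columns that fits the output well. The decoder below rejects such sequences by testing them on rows that were not needed to produce them.

Let $\cP\subseteq\cB^L$ be a linear code such that every column of every codeword lies in a linear code $\cC\subseteq\cB^M$. The receiver then knows the coset of $\cC$ that contains each column of $X$.

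\begin{enumerate}
\item \emph{Folds.} Put rows $0$ and $M-1$ in fold $1$. Put each other row in an independent uniform fold from $\{1,\dots,w\}$. Given $Q$ and values for the preceding columns, \emph{decoder $k$} maximizes the product of $Q(x_r,S_{r,t})$ over the rows outside fold $k$, as $x$ ranges over the coset of column $t$. It fails if the maximizer is not unique.
\item \emph{Paths.} For every $Q\in\cQ$ and every value of the columns $0,\dots,w-1$, decode the columns $w,\dots,K/2$ in turn, forming contexts from the earlier decisions. Abandon the attempt unless all $w$ decoders succeed and agree at every step. The surviving attempts are called paths.
\item \emph{Scores.} Let $g=\lfloor K/(4l^5)\rfloor$. For $1\le a\le l^5$, \emph{checkpoint} $a$ consists of the columns $2ag-w,\dots,2ag$. Divide the checkpoints into $l^2$ consecutive groups of $l^3$. The score of a path $x$ in a group is $\frac12\sum(-1)^{x_{r,t}}f_{rK+t}$, summed over all entries of the group. One path \emph{beats} another in a group if its score is larger by more than $l^2$.
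\item \emph{Selection.} Choose a path that no single rival beats in more than $l+2$ groups. Read its values at a uniformly random checkpoint. Compute the add-one estimate from the last column of that checkpoint.
\item \emph{Completion.} With this estimate, run decoder $1$ from the checkpoint to column $K-1$, and then from column $0$ up to the checkpoint. The start of row $r\ge1$ takes its context from the end of row $r-1$. Contexts that leave the block are never used, since they belong to fold $1$.
\end{enumerate}
An error is declared if step 4 or 5 cannot be completed. The decoder depends only on the code, on $\cC$ and on $f$.

\begin{theorem}\label{thm:main}
\textit{Let $M\ge l^3$ and $K\ge l^6$, and let $\cC$ have ML error probability at most $2^{-l^2}$ on BSC$(p)$ for all large $L$. Send a random coset of $\cP$ over a stationary channel with polarity $f$ such that}
\begin{equation}\label{eq:cond}
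\bar I>1-h(p),\qquad l^6M\,\beta(K/l^6)\to0.
\end{equation}
\textit{Then the block error probability of the above decoder tends to zero. Its running time is $2^{O(M\log l)}$.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{corollary}\label{cor:polar}
\textit{Send a BSC$(p)$ design in natural order with random frozen bits. There is a decoder, depending only on the design and on $f$ and running in time $2^{L^{1/2+o(1)}}$, with the following property. Its block error probability tends to zero on every stationary channel with polarity $f$, $\bar I>1-h(p)$, and $\beta(n)=O(n^{-a})$ for some $a>1$. In particular, one decoder serves all channels of Example~\ref{ex:add} that meet the last two conditions.}
\end{corollary}
\begin{IEEEproof}
Let $D=\min\{\sqrt L,-\log\max_{i\in\cA_L}Z_i\}$, and let $K$ be the largest power of two not exceeding $D/(2l^2)$. Then $K=L^{1/2-o(1)}$. Let $\cC$ be spanned by the rows $c$ of $F^{\otimes m}$ such that $c$ is the prefix of some $i\in\cA_L$. By \eqref{eq:array}, every column of every codeword lies in $\cC$.

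For such $c$ and $i$, \eqref{eq:polar} gives $Z_c^K\le Z_i\le2^{-D}$, so $Z_c\le2^{-2l^2}$. The error probability of $\cC$ is thus at most $M2^{-2l^2}\le2^{-l^2}$. Finally, $l^6M\beta(K/l^6)\le L^{(1-a)/2+o(1)}\to0$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\textbf{Remark 2:} The polarity condition is automatic for real additive noise, but it cannot be omitted for general channels. Symmetric binary Markov noise with rare transitions has $\bar I$ close to one, and its law is invariant under complementation. No decoder can then distinguish a word from its complement, while the usual polar codes contain the all-one word.

\subsection{Decoding complexity}
The cost of Corollary~\ref{cor:polar} comes from long columns and from the search over starts. Freezing a few more bits removes both. It turns each column into a short concatenated code in the sense of Forney \cite{forney}, and it makes $O(l^4)$ transmitted bits known, so that they act as pilots.

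\begin{theorem}\label{thm:fast}
\textit{For every BSC$(p)$ design there are explicit sets $\cA_L'\subseteq\cA_L$ with $|\cA_L\setminus\cA_L'|=o(L)$ and a decoder using $O(L\log L)$ arithmetic operations, both independent of the channel, with the following property. In natural order with random frozen bits, the block error probability of the code with information set $\cA_L'$ tends to zero on every stationary channel with $\bar I>1-h(p)$ and $\beta(n)=o((\log n)^{-3})$. No polarity condition is needed.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fast}.
\end{IEEEproof}

\subsection{The bit-reversed order}
Under bit reversal, each column of the array occupies consecutive time instants. A burst can then destroy whole columns, and the memoryless design has too little redundancy to restore them.

\begin{theorem}\label{thm:rev}
\textit{For every $p\in(0,\frac12)$ and $\gamma\in(0,\frac12)$ there is a GE channel with $\bar I\ge I(W)=1-h(\gamma/2)$ and the following property. For every BSC$(p)$ design whose rate tends to $1-h(p)$, the block error probability in bit-reversed order tends to one under every decoder.}
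\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rev}.
\end{IEEEproof}

\textbf{Remark 3:} For $\gamma<2p$, this channel satisfies all hypotheses of Corollary~\ref{cor:polar}. The same code on the same channel is therefore decodable without channel knowledge in one order, and undecodable with full channel knowledge in the other.

\section{Extensions and Future Directions}\label{sec:ext}
\subsection{General cases}
\subsubsection{Reed-Muller codes}
Theorem~\ref{thm:main} uses only the reliability of the columns. It therefore applies to RM codes with their evaluation points in lexicographic order.

\begin{corollary}\label{cor:rm}
\textit{Send random cosets of RM codes whose rates tend to $R\in(0,1)$. There is a decoder, depending only on the codes and on $f$, whose block error probability tends to zero on every stationary channel with polarity $f$, $\bar I>R$, and exponentially decaying $\beta(n)$.}
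\end{corollary}
\begin{IEEEproof}
Let the code be $\mathrm{RM}(d,l)$, so that $d=l/2+O(\sqrt l)$. Take $K\in[l^8,2l^8)$. As observed in \cite{rm}, the columns lie in $\cC=\mathrm{RM}(d,m)$, whose rate also tends to $R$ because $l-m=o(\sqrt l)$. Choose $p<p'$ with $R<1-h(p')<1-h(p)<\bar I$.

RM codes of rate below capacity have vanishing ML block error probability on the BSC \cite{as}. This applies to $\cC$ at $p'$. By \cite{tz}, a linear code of minimum distance $\Delta$ with error probability at most $\frac12$ at $p'$ has error probability at most $e^{-\kappa\Delta}$ at $p$, where $\kappa=\kappa(p,p')>0$. Here $\Delta=2^{m-d}=L^{1/2-o(1)}$. Also $l^6M\beta(l^2)\to0$. Theorem~\ref{thm:main} applies, and its decoder does not use $p$.
\end{IEEEproof}

An indecomposable finite-state channel in steady state has exponentially decaying $\beta(n)$. If $X_0$ is not independent of the output process, then $f_0=\E[(-1)^{X_0}|Y_{-v}^v]$ is a polarity for large $v$. Corollary~\ref{cor:rm} thus answers the block error question of \cite{rm} for these channels, with a random coset in place of blockwise affine scrambling. Remark~2 shows that some restriction is necessary in the coset model.

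\subsubsection{Fixed frozen bits}
For binary additive noise, the shared randomness is unnecessary. The receiver draws a uniform word, flips the outputs on its support, and adds it to the known coset. This simulates the random coset model exactly. Theorems~\ref{thm:main} and \ref{thm:fast} then hold for every fixed coset and message.

\subsection{Future research directions}
\subsubsection{Efficient decoding of the unmodified code}
We do not know whether Corollary~\ref{cor:polar} holds with a polynomial-time decoder, or whether the condition $a>1$ can be relaxed.

\subsubsection{Finite block length}
Our limits are taken for each channel separately. The slow growth of $w$ makes the resulting block lengths impractical. For a parametric noise family, it would be useful to obtain a gap to $\bar I$ that is polynomially small in $L$.

\section{Conclusion}\label{sec:con}
A polar code designed for the BSC already contains an interleaver when it is sent in natural order. With random frozen bits and under the stated mixing and polarity conditions, it is reliable on every channel whose information rate exceeds the design capacity, without channel knowledge at either end. A vanishing loss of rate makes the decoder quasi-linear. Bit reversal destroys this property for capacity-achieving designs.

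\appendices
\section{Proof of Theorem \ref{thm:pol}}\label{app:pol}
Fix $M$ and let $K\to\infty$. By \eqref{eq:array} and the chain rule, the average of $H_i$ over the indices with prefix $c$ is
\begin{equation}
a_c=\frac1KH\big(V_{c,\cdot}\,\big|\,V_{c',\cdot}\ (c'<c),\,Y_0^{L-1}\big).
\end{equation}
Fix $v$ and expand this entropy over the columns. For column $t$, keep in the conditioning only the columns within distance $v$ of $t$, with the outputs quantized by $[\cdot]_v$. This can only increase the entropy, and the boundary columns contribute at most $2v/K$.

The retained variables are finite-valued functions of $M$ windows at spacing $K$. By mixing, their law converges to the law under independent rows. Letting $K\to\infty$ and then $v\to\infty$ gives $\limsup a_c\le\eta_c$. On the other hand, $\frac1M\sum_ca_c\to1-\bar I=\frac1M\sum_c\eta_c$. Hence $a_c\to\eta_c$ for every $c$.

The average of $H_i^W$ over the prefix $c$ is the entropy of subchannel $c$ of $W$. It is at least $\eta_c$, since it arises from $\eta_c$ by keeping only column $0$ in the conditioning. By concavity of the minimum, both
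\begin{equation}
\frac1L\sum_i\min\{H_i,1-H_i\}\quad\text{and}\quad\frac1L\sum_i\min\{H_i,1-H_i^W\}
\end{equation}
have upper limit at most $\frac1M\sum_c\min\{\eta_c,1-\eta_c\}$. By Lemma~\ref{lem:pol}, both tend to zero. The first, together with $\frac1L\sum_iH_i\to1-\bar I$, gives the first two limits. The second gives the third.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Take $L$ so large that $g\ge\max\{3w,K/l^6\}$, $l\ge8/\mu$, and the window of $f$ has radius at most $w$. The hypotheses of Lemma~\ref{lem:est} hold, and $|\cQ|=2^{O(l\log l)}$.

\emph{Step 1: correct contexts give correct columns.} Let $\mathcal E$ be the event that, for every accurate $Q$, every fold $k$ and every column, decoder $k$ returns the true column when given the true contexts. For this definition, contexts that leave the block are taken from the stationary process.

Consider either half of the columns. The portions of the $M$ rows that it involves, including contexts, are separated by at least $K/4$. At a cost of $M\beta(K/4)$, we may take them to be independent.

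Suppose first that all fold labels are independent and uniform. Decoder $k$ is then the decoder of Lemma~\ref{lem:col} for the laws obtained from $P_w$ and $Q$ as follows. Multiply all masses by $1-1/w$, add an erasure context $?$, and give mass $1/(2w)$ to each of $(0,?)$ and $(1,?)$. This does not increase $\chi^2$, and it raises the conditional entropy by at most $1/w$. By Lemma~\ref{lem:est} and $\bar I>1-h(p)$, the entropy condition of Lemma~\ref{lem:col} holds for large $L$.

Fixing the labels of two rows multiplies probabilities by at most $w^2$. Each failure therefore has probability at most
\begin{equation}
w^2\Big[e^{l}\big(h(2^{-l^2})+M2^{-l^2}\big)\Big]^{1/2}\le2^{-l^2/3}.
\end{equation}
It follows that $\Pr[\mathcal E^c]\le wK|\cQ|2^{-l^2/3}+2M\beta(K/4)\to0$. An accurate $Q$ exists by Lemma~\ref{lem:est}. Hence, on $\mathcal E$, the true array is one of the paths.

\emph{Step 2: a score inequality for all paths.} For a path $x$, let $e=x\oplus X$, and let $J_s$ be the weight of $e$ in group $s$. Put $\xi_{r,t}=(-1)^{X_{r,t}}f_{rK+t}$. In group $s$, the score of the true array exceeds that of $x$ by
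\begin{equation}
\Delta_s=\sum_{(r,t)\text{ in group }s}e_{r,t}\,\xi_{r,t}.
\end{equation}
We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:score}
\Delta_s\ge\frac\mu2J_s-l^2(1+j)
\end{equation}
simultaneously for every path, every group $s$, and every checkpoint in an earlier group, where $j$ is the weight of $e$ at that checkpoint.

Condition on the fold labels. Fix a fold $k$, a model $Q\in\cQ$, a checkpoint $a$, and a binary pattern $e^*$ of weight $j$ on that checkpoint. Start from the values $X\oplus e^*$ there and run decoder $k$ alone up to column $K/2$. Let $e^{(k)}$ be the difference between its decisions and $X$, set to zero from its first failure on.

At column $t$, this difference is the maximizer over $c\in\cC$ of
\begin{equation}
\prod_{r\notin\text{fold }k}Q(X_{r,t}\oplus c_r,\tilde S_{r,t}),
\end{equation}
where $\tilde S_{r,t}$ is the true context with the earlier differences in row $r$ added to its input bits. By induction, the whole array $e^{(k)}$, including its entries in fold $k$, is a function of $(X,Y)$ on the rows outside fold $k$ and the columns $0,\dots,K/2+w$.

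Consider these row portions together with the checkpoints in the rows of fold $k$, each widened by $w$ on both sides. They form at most $Ml^5$ time intervals, separated by at least $g$. At a cost of $Ml^5\beta(g)$, paid once for each $k$, we may take them to be independent.

Now condition also on the rows outside fold $k$. For a later group $s$, let $\Delta^{(k)}$ be the sum of $e^{(k)}_{r,t}\xi_{r,t}$ over its entries in fold $k$, and let $J^{(k)}$ be the weight of $e^{(k)}$ on those entries. Then $\Delta^{(k)}$ is a sum of independent terms, one for each row and checkpoint. A term of weight $u\le w+1$ has mean $\mu u$ and lies in $[-u,u]$. With $\lambda=\mu/(w+1)$, Hoeffding's lemma gives
\begin{equation}
\E\exp(-\lambda\Delta^{(k)})\le\exp\Big(-\lambda\mu J^{(k)}+\tfrac12\lambda^2(w+1)J^{(k)}\Big)=\exp\big(-\tfrac12\lambda\mu J^{(k)}\big).
\end{equation}
Consequently,
\begin{equation}
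\Pr\Big[\Delta^{(k)}<\frac\mu2J^{(k)}-\frac{l^2(1+j)}{w}\Big]\le\exp\Big(-\frac{\mu l^2(1+j)}{w(w+1)}\Big).
\end{equation}
There are at most $L^j$ patterns of weight $j$. The probability that this event occurs for some $(k,Q,a,s,e^*)$ is therefore at most
\begin{equation}
wMl^5\beta(g)+wl^7|\cQ|\sum_{j\ge0}2^{lj}\exp\Big(-\frac{\mu l^2(1+j)}{w(w+1)}\Big),
\end{equation}
which tends to zero by \eqref{eq:cond} and $w\le\log\log l$.

On an actual path all decoders agree. Choose for $Q$ its model, and for $e^*$ its error at checkpoint $a$. Then $e=e^{(k)}$ after that checkpoint, for every $k$. Summing over the $w$ folds proves \eqref{eq:score}.

\emph{Step 3: the selected path is mostly correct.} Assume $\mathcal E$ and \eqref{eq:score}. For a given path, call group $s$ a \emph{record} if $s=1$ or $J_s<\frac12\min_{s'<s}J_{s'}$. The weights are integers between $0$ and $L$, so there are at most $l+2$ records.

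Suppose that $s$ is not a record. Some earlier group has weight at most $2J_s$, so one of its $l^3$ checkpoints has weight $j\le2J_s/l^3$. Since $l\ge8/\mu$, \eqref{eq:score} yields
\begin{equation}\label{eq:nonrec}
\Delta_s\ge\frac\mu4J_s-l^2.
\end{equation}
Thus a path can beat the true array only in its records. The true array is therefore eligible in step 4 of the decoder, and some path is selected.

The selected path has at most $l+2$ records, and the true array beats it in at most $l+2$ groups. In every other group, $\Delta_s\le l^2$, so \eqref{eq:nonrec} gives $J_s\le8l^2/\mu$. The fraction of checkpoints at which the selected path has any error is at most
\begin{equation}
\frac{2l+4}{l^2}+\frac{8}{\mu l}\to0.
\end{equation}

\emph{Step 4: completion.} The random checkpoint is error-free with probability $1-o(1)$. It is chosen independently of the data, so Lemma~\ref{lem:est} shows that the estimate from its true values is accurate with probability $1-o(1)$. On these two events and $\mathcal E$, induction over the columns shows that the whole block is recovered.

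There are at most $|\cQ|2^{wM}$ paths. Each takes time $2^ML^{O(1)}$ to generate, and each pair takes time $L^{O(1)}$ to compare. Since $M\ge l^3$, the total is $2^{O(M\log l)}$.

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}
\emph{Construction.} Take $M\in[l^3,2l^3)$. Let $M_0$ be the largest power of two not exceeding $\log l$, and let $M_1=M/M_0$. Write an index as $i=(c,s,j)$, where $c$, $s$ and $j$ have $\log M_0$, $\log M_1$ and $\log K$ bits. Define $z_\emptyset=2/M_0$, $z_{s0}=2z_s$ and $z_{s1}=z_s^2$. Let $\cA_L'$ consist of the indices of $\cA_L$ such that
\begin{equation}\label{eq:prune}
Z_c\le2^{-M_0^{1/3}},\qquad z_s\le L^{-2},\qquad j<K-l.
\end{equation}

\emph{Rate.} The prefixes that satisfy the first condition form a fraction $1-h(p)+o(1)$ of all prefixes, and each has $I_c=1-o(1)$. The capacities of the other prefixes therefore sum to $o(M_0)$. Every $i\in\cA_L$ has $I_i\ge\frac12$, so by \eqref{eq:polar} at most $2I_cL/M_0$ such indices have prefix $c$. The first condition thus removes $o(L)$ indices.

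For the second condition, let $s$ be uniform, let $|s|$ be its number of ones, and let $n_u$ be the number of ones before position $u$. Then
\begin{equation}
-\log z_s=2^{|s|}\Big(\log M_0-1-\sum_{u:\,s_u=0}2^{-n_u}\Big).
\end{equation}
The sum has mean at most $\frac12\sum_{u\ge0}(3/4)^u=2$. With probability $1-o(1)$, the bracket is at least $1$ and $|s|\ge0.4\log M_1$. In that case $-\log z_s\ge M_1^{0.4}\ge2l$. The third condition removes at most $Ml$ indices. Hence $|\cA_L\setminus\cA_L'|=o(L)$.

\emph{Decoder.} The matrix $F^{\otimes(l-m)}$ is lower triangular. By \eqref{eq:array} and the third condition, the last $l$ columns are known. Compute the add-one estimate from column $K-1-w$. Then decode the columns $0,\dots,K-l-1$ in turn. All contexts are available, except in the first $w$ columns of row $0$, where the missing entries are filled arbitrarily.

Arrange a column as an $M_0\times M_1$ array. It consists of $M_1$ inner words of length $M_0$. Each lies in a known coset of the polar code defined by the first condition in \eqref{eq:prune}. Decode each inner word exhaustively as in Lemma~\ref{lem:col}, and invert its transform. For each admissible $c$, this gives a hard estimate of an outer word of length $M_1$. That word lies in a known coset of the polar code defined by the second condition.

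Decode each outer word by min-sum SC decoding. This is SC decoding with inputs $\pm1$ and the check rule $(a,b)\mapsto\operatorname{sgn}(ab)\min\{|a|,|b|\}$. A column costs $O(M2^{M_0}+M\log M)=O(Ml)$ operations. Computing the cosets and the final message costs $O(Ll)$. The total is $O(L\log L)$.

\emph{Error probability.} We have $M\beta(K/4)\to0$, so the estimate is accurate with probability $1-o(1)$. As in Step 1 of Appendix~\ref{app:main}, we may take the rows to be independent within each half of the columns.

Fix an accurate $Q$ and a column with its true contexts. Apply Lemma~\ref{lem:col} with length $M_0$, $\epsilon=M_02^{-M_0^{1/3}}$ and $\chi^2\le1/M_0$. For large $L$, the inner words are decoded wrongly with probability at most $M_0^{-2}$ each, independently of one another.

Give an outer position the value $+1$ if its estimate is right and $-1$ otherwise. Define $T_s$ from these values along the SC recursion, taking the minimum at a $0$ of $s$ and the sum at a $1$. We have $\operatorname{sgn}(ab)\min\{|a|,|b|\}\ge\min\{a,b\}$. Hence, if the earlier decisions are right, the decoder's statistic for $s$, multiplied by the correct sign, is at least $T_s$.

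Induction gives $\E M_0^{-T_s}\le z_s$. The arbitrary context in row $0$ affects only one outer position, so it lowers $T_s$ by at most $2$. A first error at $s$ therefore requires $T_s\le2$, which has probability at most $M_0^2L^{-2}$. A union bound over accurate models, columns and pairs $(c,s)$ gives $|\cQ|M_0^2/L$. This tends to zero, because $|\cQ|\le(2l^3+1)^{2\log l}=L^{o(1)}$.

\section{Proof of Theorem \ref{thm:rev}}\label{app:rev}
Let $z=2\sqrt{p(1-p)}$, and fix a power of two $M$ with $z^M<\gamma/4$. Consider the GE channel that is noiseless in the good state and has crossover probability $\frac12$ in the bad state. Let it leave the bad state with probability $1/(2M)$ and the good state with probability $\gamma/(2M(1-\gamma))$. The bad state has stationary probability $\gamma$, so $\bar I\ge I(W)=1-h(\gamma/2)$.

In bit-reversed order, a column occupies $M$ consecutive times. It lies entirely in the bad state with probability at least $\gamma/2$. By the ergodic theorem, with probability tending to one, at least $(\gamma/2-o(1))K$ columns are of this kind.

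Let $\rho_cK$ be the number of information indices with prefix $c$. Each such index has $I_i=1-o(1)$, so \eqref{eq:polar} gives $\rho_c\le I_c+o(1)$. The averages of $\rho_c$ and $I_c$ over the $M$ prefixes have the same limit, so $\rho_c\to I_c$. In particular, $\rho_{M-1}\ge1-z^M-o(1)\ge1-\gamma/4$ for large $L$.

Reveal to the decoder the channel states and all bits $U_i$ with prefix other than $M-1$. By \eqref{eq:array}, column $t$ then depends on the message only through the single bit $V_{M-1,t}$. A column that lies entirely in the bad state gives no information. The law of the output therefore depends on at most $(1-\gamma/2+o(1))K$ bits, while at least $(1-\gamma/4)K$ uniform message bits remain. The probability of correct decoding is at most $2^{-(\gamma/4-o(1))K}+o(1)$, which tends to zero.

\end{document}
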